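# A Short Proof of Uniform Consistency and Asymptotic Normality for Spillover Effect Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of the main inference theorem of Vazquez-Bare (2023), which concerns cell-mean estimators of spillover effects when the number of treatment assignments grows with the sample. One pointwise inequality replaces the truncation argument, and Bernstein's inequality is not needed. The uniform rate for the means is obtained exactly as stated. The other two rates in the theorem, for the variance estimators and for the unconditional normal approximation, turn out to be false in the stated generality. Under unchanged hypotheses, I prove each with one additional term, show by example that the term is needed, and give conditions under which the original rate holds. I also give a short derivation of the negative weights in linear-in-means regressions.

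## 1 Introduction

When a treatment can affect people other than its recipients, an experiment has many arms, one for each combination of own and peer treatment. The natural estimators are sample means within these cells. As groups become larger, the cells multiply and some become rare, so inference requires bounds that hold over all cells at once. Vazquez-Bare (2023), henceforth VB, provides such bounds in his Theorem 4, which I take as the main theorem of that paper. (All references are to the revised arXiv text with this numbering.)

This paper makes three contributions. The first is a simpler proof. The original argument uses three lemmas on cell sizes, based on a within-group covariance calculation and Bernstein's inequality. It then truncates the outcomes at a tuned level, recenters both pieces, and bounds one by Markov's inequality and the other by Bernstein's inequality again. Here the cell sizes are handled in one display. The outcomes are handled by the elementary inequality
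$$
e^{\lambda(z-|z|^p)}\le 1+\lambda z+\lambda^2z^2+K|z|^p,\qquad \lambda=\frac{\log K}{p}, \tag{1}
$$
where $K$ is the number of cells and $p\ge2$. Apart from the inequalities of Markov and Jensen, the only outside result is the classical Berry–Esseen theorem, used at the same step as in VB.

The second contribution is a correction. Two of the theorem's three conclusions cannot be proved as printed, because they have counterexamples. The variance rate can fail when there are many cells and only six bounded moments. The unconditional normal approximation rate can fail when group size is exponential in the number of groups. Theorem 2 keeps VB's hypotheses and adds one term to each of these bounds, and Theorem 3 shows that neither term can be dropped. Uniform consistency and asymptotic normality hold in all cases.

The third contribution is smaller. VB's formulas for reduced-form linear-in-means (RF-LIM) regressions, his Theorems 2 and 3, are derived together by the partialling-out argument of Frisch and Waugh (1933).

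I know of no other proof of VB's Theorem 4, but it is closely related to the literature on heavy-tailed sums. The order of my maximal bound (Lemma 2) is not new: it follows from the inequality of Fuk and Nagaev (1971) and a union bound; see also Rio (2017). Basu and Kuchibhotla (2025) and Chang (2026) obtain refined maximal inequalities under envelope conditions. Quoting these results would only move the work elsewhere, since they are themselves proved by truncation and exponential bounds for bounded variables. I prove the bound from scratch.

Another strand of the literature supplies the main idea. Subtracting a power of each summand inside an exponential is a standard device for self-normalized sums. It is used with squares by de la Peña, Klass and Lai (2004), Bercu and Touati (2008), Delyon (2009) and Fan, Grama and Liu (2015), and with powers between one and two by Fan, Grama and Liu (2014). Bounding a maximum through a sum of exponentials is also standard (e.g. van de Geer, 2014, Lemma 3.3.1), and my bound on cell sizes is the usual Chernoff argument, as in Hoeffding (1963). What I have not seen elsewhere is the calibration in (1), which makes the subtracted terms small enough to be added up over all cells.

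Section 2 fixes notation. Section 3 treats the regressions, Section 4 states the main results, and Section 5 concludes. All proofs are in the appendices.

## 2 Setup

Consider a transfer that is randomized among the children of each household. With three children, a child can face eight configurations of own and sibling treatment, or six if only the number of treated siblings matters. In a classroom of twenty, the corresponding counts are $2^{20}$ and forty. The framework below, which is VB's, covers all these cases.

### 2.1 Notation and parameters of interest

There are $G$ groups of $n+1$ units, with $n\ge 1$. Unit $i$ in group $g$ has treatment $D_{ig}\in\{0,1\}$. The vector $\mathbf D_g$ collects the treatments of the group, and $\mathbf D_{(i)g}$ those of the unit's $n$ peers. Peers matter through a *treatment rule* $h_0$, so the observed outcome is
$$Y_{ig}=Y_{ig}\big(D_{ig},h_0(\mathbf D_{(i)g})\big).$$
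Let $\mathbf y_{ig}$ be the vector of the unit's potential outcomes and $\mathbf y_g=(\mathbf y_{ig})_i$.

**Assumption 1 (Sampling and random assignment).** *The pairs $(\mathbf y_g,\mathbf D_g)$ are iid over $g$, the vector $\mathbf y_g$ is independent of $\mathbf D_g$, and the distribution of $\mathbf y_{ig}$ does not depend on $i$.*

The researcher works with a rule $h$ taking values in a finite set $\mathcal H$. The *effective assignment* $\mathbf A_{ig}=(D_{ig},h(\mathbf D_{(i)g}))$ lies in $\mathcal A_n=\{0,1\}\times\mathcal H$. The units with $\mathbf A_{ig}=\mathbf a$ form *cell* $\mathbf a$. The parameters of interest are
$$
\mu(\mathbf a)=\mathbb E[Y_{ig}\mid \mathbf A_{ig}=\mathbf a],\qquad \sigma^2(\mathbf a)=\mathbb V[Y_{ig}\mid \mathbf A_{ig}=\mathbf a].
$$
Under Assumption 2 below, average direct and spillover effects are differences between the $\mu(\mathbf a)$.

## 3 Identification

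This section is independent of the rest of the paper. Drop the subscripts, let $S$ be the number of treated peers, and set
$$
\beta_{\mathsf D}=\mathbb E[Y|D=1]-\mathbb E[Y|D=0],\qquad \bar s_d=\mathbb E[S|D=d],
$$
$$
\theta_d(s)=\mathbb E[Y|D=d,S=s]-\mathbb E[Y|D=d,S=0].
$$
Let $(\beta_\ell,\gamma_\ell)$ be the slopes in the linear projection of $Y$ on $(1,D,S/n)$. Let $(\tilde\beta_\ell,\gamma^0_\ell,\gamma^1_\ell)$ be the slopes in its projection on $(1,D,(1-D)S/n,DS/n)$.

**Theorem 1 (RF-LIM regressions).** *Whenever these quantities are well defined,*
$$
\beta_\ell=\beta_{\mathsf D}-\frac{\gamma_\ell(\bar s_1-\bar s_0)}{n},\qquad
\gamma_\ell=\sum_{d=0}^1\sum_{s=1}^n\frac{n\,\mathbb P[D=d,S=s]\,(s-\bar s_d)}{\mathbb E[\mathbb V[S|D]]}\,\theta_d(s),
$$
$$
\tilde\beta_\ell=\beta_{\mathsf D}-\frac{\gamma^1_\ell\bar s_1-\gamma^0_\ell\bar s_0}{n},\qquad
\gamma^d_\ell=\sum_{s=1}^n\frac{n\,\mathbb P[S=s|D=d]\,(s-\bar s_d)}{\mathbb V[S|D=d]}\,\theta_d(s).
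$$

These are VB's formulas. A contrast $\theta_d(s)$ that occurs with positive probability receives a negative weight exactly when $s<\bar s_d$.

## 4 Estimation and inference

Limits are taken as $G\to\infty$. The group size may grow with $G$, and the design and outcome distributions may change with it.

**Assumption 2 (Treatment rule and independence).** *There is a function $f$ with $h_0=f\circ h$, and the $\mathbf y_{ig}$ are independent across $i$ within each group.*

**Assumption 3 (Moments).** *For constants $\underline\sigma>0$ and $b<\infty$, and for all $n$ and $\mathbf a\in\mathcal A_n$, we have $\sigma^2(\mathbf a)\ge\underline\sigma^2$ and $\mathbb E[Y_{ig}^6|\mathbf A_{ig}=\mathbf a]\le b$.*

Taken together, Assumptions 1–3 are VB's Assumptions 1–3. They allow any dependence between the treatments of units in the same group. Let $\pi(\mathbf a)=\mathbb P[\mathbf A_{ig}=\mathbf a]$ and $\underline\pi_n=\min_{\mathbf a}\pi(\mathbf a)>0$, and write
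$$
K=|\mathcal A_n|\ge2,\qquad m=G(n+1)\underline\pi_n,\qquad R=\sqrt{\frac{\log K}{m}}.
$$
Thus $m$ is the smallest expected cell size. VB's growth conditions are
$$
\frac{\log K}{G\underline\pi_n}\to0\qquad\text{and}\qquad K=O(m). \tag{2}
$$
The first implies $G\underline\pi_n\to\infty$, $m\to\infty$ and $R\to0$.

Let $N(\mathbf a)$ be the size of cell $\mathbf a$. Let $\hat\mu(\mathbf a)$ and $\hat\sigma^2(\mathbf a)$ be its sample mean and variance, both with divisor $N(\mathbf a)$. With $\mathbf A$ denoting all effective assignments, define
$$
T(\mathbf a)=\frac{\hat\mu(\mathbf a)-\mu(\mathbf a)}{\sqrt{\mathbb V[\hat\mu(\mathbf a)|\mathbf A]}}.
$$
These statistics are set to zero in empty cells; any other convention would do.

**Lemma 1 (Effective sample size).** *Under Assumption 1, $\mathbb P[N(\mathbf a)<m/2]\le e^{-G\underline\pi_n/8}$ for every $\mathbf a$. Under the first condition in (2), the event $\mathcal E=\{\min_{\mathbf a}N(\mathbf a)\ge m/2\}$ therefore has probability tending to one.*

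VB's Theorem 4 asserts that Assumptions 1–3 and (2) imply
$$\max_{\mathbf a}|\hat\mu(\mathbf a)-\mu(\mathbf a)|=O_{\mathbb P}(R),\tag{M}$$
$$\max_{\mathbf a}|\hat\sigma^2(\mathbf a)-\sigma^2(\mathbf a)|=O_{\mathbb P}(R),\tag{V}$$
$$\max_{\mathbf a}\sup_x|\mathbb P[T(\mathbf a)\le x]-\Phi(x)|=O(m^{-1/2}),\tag{N}$$
where $\Phi$ is the standard normal cdf. The corrected statement is as follows.

**Theorem 2 (Consistency and asymptotic normality).** *Let Assumptions 1–3 and (2) hold.*

*(a) The rate (M) holds.*

*(b) The variance estimators satisfy*
$$
\max_{\mathbf a}|\hat\sigma^2(\mathbf a)-\sigma^2(\mathbf a)|=O_{\mathbb P}\big(R+(K/m^2)^{1/3}\big)=o_{\mathbb P}(1).
$$
*The rate (V) holds if $K=O(m^{1/2}(\log K)^{3/2})$. It also holds if eighth moments replace sixth moments in Assumption 3.*

*(c) There is a constant $C$, depending only on $b$ and $\underline\sigma$, such that*
$$
\max_{\mathbf a}\sup_x|\mathbb P[T(\mathbf a)\le x\,|\,\mathbf A]-\Phi(x)|\le Cm^{-1/2}\quad\text{on }\mathcal E,
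$$
$$
\max_{\mathbf a}\sup_x|\mathbb P[T(\mathbf a)\le x]-\Phi(x)|\le Cm^{-1/2}+e^{-G\underline\pi_n/8}\to0.
$$
*The rate (N) holds if eventually $\log(n+1)\le G\underline\pi_n/5$. This is automatic when $n$ is bounded or $K\ge n+1$.*

The idea behind (a) and (b) is to subtract from each rescaled error $z$ the penalty $|z|^p$. The penalized errors have exponential moments, so the maximum of their cell sums is easy to bound. The penalties of the entire sample have total expectation at most one, so adding them back costs only a constant.

The next result shows that the additional terms are not artifacts of the proof.

**Theorem 3 (Sharpness).** *There are sequences of models satisfying Assumptions 1–3 and (2) with the following properties.*

*(a) For $n\to\infty$, $K=2^{n+1}$, $\underline\pi_n=1/K$ and any prescribed $G=G(n)$ with $m\ge K$,*
$$
\liminf\ \mathbb P\Big[\max_{\mathbf a}|\hat\sigma^2(\mathbf a)-\sigma^2(\mathbf a)|\ge\tfrac15(K/m^2)^{1/3}\Big]>0.3.
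$$
*In these models (V) holds if and only if $K=O(m^{1/2}(\log K)^{3/2})$. In particular, it fails for $G=K^2$.*

*(b) For $K=2$, $\underline\pi_n=1/2$ and $n+1=16^G$, no cell is ever empty and*
$$
\max_{\mathbf a}\sup_x|\mathbb P[T(\mathbf a)\le x]-\Phi(x)|\ge\tfrac12\,4^{-G}=\sqrt{G/8}\;m^{-1/2}.
$$
*Hence (N) fails, and a term of the form $e^{-cG\underline\pi_n}$ is needed.*

**Remark 1 (Relation to the original proof).** VB's argument for (M) uses a fourth moment of the errors. Repeating it for the squared errors, as is done for (V), requires an eighth moment of the outcome. The argument for (N) bounds the conditional distance in probability, which does not give the same rate for its expectation. What those arguments support is (M), the rate (V) under eighth moments, and the conditional form of (N). Theorem 2 contains all three. $\square$

**Remark 2 (Exchangeable peers).** If $h$ counts treated peers, then $K=2(n+1)$, so (M) and (N) hold as printed. So does (V) when $n+1=O(G\underline\pi_n)$, because then $K=O(\sqrt m)$. This covers both regimes in VB's discussion of experimental design: independent assignment with $n=o(\log G)$, and designs with $1/\underline\pi_n$ polynomial in $n$ and $\log(n+1)=o(\log G)$. $\square$

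### 4.1 Bootstrap approximation

The corrected bounds are enough for the wild bootstrap. Let $w_{ig}$ be independent random signs, independent of the data, and let $\mathbb P^*$ denote probability given the data. VB's standardized bootstrap statistic is
$$
T^*(\mathbf a)=\frac{\sum_{i,g:\,\mathbf A_{ig}=\mathbf a}w_{ig}\,(Y_{ig}-\hat\mu(\mathbf a))}{\hat\sigma(\mathbf a)\sqrt{N(\mathbf a)}},
$$
set to zero if the denominator vanishes.

**Corollary 1 (Wild bootstrap).** *Under the hypotheses of Theorem 2,*
$$\max_{\mathbf a}\sup_x\big|\mathbb P^*[T^*(\mathbf a)\le x]-\mathbb P[T(\mathbf a)\le x]\big|\to_{\mathbb P}0.$$

## 5 Discussion

The proof separates the design from the outcomes. The design enters only through a lower bound on cell sizes, so there is no need to show that empirical assignment frequencies converge. The outcomes enter the uniform rates only through one maximal bound, applied to the errors and to their squares. The two corrections show where care is needed: when there are many cells and heavy tails, one outlier can determine the worst variance estimate, and when groups are extremely large, a rare imbalance in assignment can dominate the unconditional approximation error.

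## Appendix A Technical Lemmas

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Lemma 2 is proved in Appendix C. Lemma 3 is classical and is quoted.

**Lemma 2 (Maximum of averages).** *Let $p\ge2$, $K\ge2$ and $t,B>0$. For each $a=1,\dots,K$, let $\bar X_a$ be the average of $N_a\ge t$ independent mean-zero variables $X_{aj}$ with $\|X_{aj}\|_p\le B$. Then*
$$
\mathbb E\max_a|\bar X_a|\le(4p+1)B\rho,\qquad
\rho=\max\Big\{\sqrt{(\log K)/t},\ (K/t^{p-1})^{1/p}\Big\}.
$$

**Lemma 3 (Berry, 1941; Esseen, 1942).** *There is an absolute constant $C_0$ such that, for finitely many independent mean-zero variables $\xi_j$ whose variances sum to one,*
$$\sup_x\Big|\mathbb P\Big[\sum_j\xi_j\le x\Big]-\Phi(x)\Big|\le C_0\sum_j\mathbb E|\xi_j|^3.$$

## Appendix B Proofs of Main Results

**Proof of Theorem 1.** The variable $\tilde S=S-\bar s_D$ is orthogonal to all functions of $D$, and these functions are spanned by $(1,D)$. The first projection is therefore
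$$
\mathbb E[Y|D]+\frac{\gamma_\ell}{n}\tilde S,\qquad
\gamma_\ell=\frac{n\,\mathbb E[\tilde SY]}{\mathbb E[\tilde S^2]}=\frac{n\,\mathbb E[\tilde S\,\theta_D(S)]}{\mathbb E[\mathbb V[S|D]]}.
$$
The last equality holds because $\mathbb E[Y|D,S]-\theta_D(S)$ is a function of $D$. Writing out the expectation gives $\gamma_\ell$, and collecting the coefficient on $D$ gives $\beta_\ell$. For the second projection, use the two orthogonal variables $\tilde S\,\mathbf 1(D=d)$, $d=0,1$, in place of $\tilde S$. $\square$

**Proof of Lemma 1.** Let $U_g\in[0,1]$ be the fraction of group $g$ that lies in cell $\mathbf a$. These fractions are independent, with mean at least $\underline\pi_n$. By convexity, $e^{-u}\le1-(1-1/e)u$ on $[0,1]$. Markov's inequality then gives
$$
\mathbb P\Big[\sum_gU_g<\frac{G\underline\pi_n}2\Big]\le e^{G\underline\pi_n/2}\prod_g\mathbb E[e^{-U_g}]\le e^{-(1/2-1/e)G\underline\pi_n}\le e^{-G\underline\pi_n/8}.
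$$
The event on the left is $\{N(\mathbf a)<m/2\}$. Hence $\mathbb P[\mathcal E^c]\le Ke^{-G\underline\pi_n/8}\to0$. $\square$

**Proof of Theorem 2.** By Assumptions 1 and 2, the $\mathbf y_{ig}$ are iid and jointly independent of $\mathbf A$, and a unit in cell $(d,\mathbf h)$ has outcome $Y_{ig}(d,f(\mathbf h))$. Given $\mathbf A$, the errors $\varepsilon_{ig}=Y_{ig}-\mu(\mathbf A_{ig})$ are thus independent, with mean zero, variance $\sigma^2(\mathbf A_{ig})$ and $\|\varepsilon_{ig}\|_6\le B:=2b^{1/6}$.

Let $X_{ig}$ be any variables that, given $\mathbf A$, are independent with mean zero and uniformly bounded $p$-th absolute moments. On $\mathcal E$, apply Lemma 2 conditionally on $\mathbf A$ with $t=m/2$. By Markov's inequality and $\mathbb P[\mathcal E]\to1$, the cell averages satisfy
$$
\max_{\mathbf a}|\bar X(\mathbf a)|=O_{\mathbb P}\big(R+(K/m^{p-1})^{1/p}\big). \tag{3}
$$
For $p=4$ the second term is $O(m^{-1/2})=O(R)$, since $K=O(m)$.

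(a) Use (3) with $X_{ig}=\varepsilon_{ig}$ and $p=4$.

(b) Take $X_{ig}=\varepsilon_{ig}^2-\sigma^2(\mathbf A_{ig})$, so that $\|X_{ig}\|_3\le2B^2$ given $\mathbf A$. On $\mathcal E$,
$$
\hat\sigma^2(\mathbf a)-\sigma^2(\mathbf a)=\bar X(\mathbf a)-(\hat\mu(\mathbf a)-\mu(\mathbf a))^2.
$$
The last term is $O_{\mathbb P}(R^2)$ uniformly, by (a). Now use (3) with $p=3$, or with $p=4$ under eighth moments. The term $(K/m^2)^{1/3}$ is $O(m^{-1/3})$ by (2), and it is $O(R)$ exactly when $K=O(m^{1/2}(\log K)^{3/2})$.

(c) For a nonempty cell, $T(\mathbf a)$ is the sum over the cell of $\varepsilon_{ig}/(\sigma(\mathbf a)\sqrt{N(\mathbf a)})$. When $N(\mathbf a)\ge m/2$, Lemma 3 gives
$$
\sup_x|\mathbb P[T(\mathbf a)\le x|\mathbf A]-\Phi(x)|\le C_0(B/\underline\sigma)^3\sqrt{2/m}.
$$
Otherwise the left side is at most one. Taking expectations and using Lemma 1 gives the unconditional bound. Finally, if $\log(n+1)\le G\underline\pi_n/5$, then $\sqrt m\,e^{-G\underline\pi_n/8}\le\sqrt{G\underline\pi_n}\,e^{-G\underline\pi_n/40}\to0$, which gives (N). $\square$

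## Appendix C Proofs of Technical Lemmas

**Proof of Lemma 2.** First I check (1) for all real $z$, with $\lambda=(\log K)/p$.

- If $\lambda z\le1$, the left side is at most $e^{\lambda z}\le1+\lambda z+\lambda^2z^2$.
- If $\lambda z>1$, then $z-z^p\le1$ and $\lambda\le e^{\lambda/2}$ bound the left side by $e^\lambda\le e^\lambda(\lambda z)^p\le e^{p\lambda}z^p=Kz^p$. The other terms on the right of (1) are positive.

Set $Z_{aj}=X_{aj}/(N_aB\rho)$. By the choice of $\rho$,
$$\sum_j\mathbb E[Z_{aj}^2]\le\frac1{\log K},\qquad \sum_j\mathbb E|Z_{aj}|^p\le\frac1K.$$
By (1), independence and $1+u\le e^u$, for each $a$ and either sign,
$$
\mathbb E\exp\Big\{\lambda\sum_j\big(\pm Z_{aj}-|Z_{aj}|^p\big)\Big\}\le\exp\Big\{\frac{\lambda^2}{\log K}+1\Big\}\le eK^{1/4}.
$$
Let $M=\max_a|\sum_jZ_{aj}|$ and $W=\sum_{a,j}|Z_{aj}|^p$, so that $\mathbb E[W]\le1$. The variable $e^{\lambda(M-W)}$ is at most the sum of the $2K$ exponentials above. By Jensen's inequality and $K\ge 2$,
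$$
e^{\lambda(\mathbb E[M]-1)}\le\mathbb E\big[e^{\lambda(M-W)}\big]\le2eK^{5/4}\le K^4=e^{4p\lambda}.
$$
Thus $\mathbb E[M]\le4p+1$, and $\max_a|\bar X_a|=B\rho M$. $\square$

## Appendix D Proofs of Additional Results

**Proof of Theorem 3.** In both examples the outcomes are iid, independent of the treatments and unaffected by them. Assumptions 1 and 2 then hold with $h_0$ constant.

(a) Assign treatments by independent fair coins and let $h$ be the identity. Then $K=2^{n+1}$, $\pi(\mathbf a)=1/K$, and the sample has $J=Km$ units. Conditions (2) hold because $m\ge K$ and $G\underline\pi_n=m/(n+1)\ge2^{n+1}/(n+1)$.

Let the outcome be symmetric about zero, with $Y^2=J^{1/3}$ with probability $1/J$ and $Y^2=1$ otherwise. Then $\mu(\mathbf a)=0$, $1\le\sigma^2(\mathbf a)\le1+J^{-2/3}$ and $\mathbb E[Y^6]\le2$, so Assumption 3 holds.

With probability at least $1-1/e$, some unit has $Y^2=J^{1/3}$. Take the first such unit and call its cell $\mathbf a^*$. Given the outcomes, this cell contains at most $n+1\le m$ units from the same group, and in expectation at most $m$ units from other groups. By Markov's inequality, $N(\mathbf a^*)\le4m$ with conditional probability at least $1/2$. Since every outcome has $Y^2\ge1$, with probability at least $(1-1/e)/2>0.31$ we have
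$$
\hat\sigma^2(\mathbf a^*)-\sigma^2(\mathbf a^*)\ge\frac{J^{1/3}-1}{4m}-J^{-2/3}-\max_{\mathbf a}\hat\mu(\mathbf a)^2.
$$
Put $v=J^{1/3}/m=(K/m^2)^{1/3}$. Then $1/m=o(v)$ and $J^{-2/3}=v/K=o(v)$. By Theorem 2(a), the last term is $O_{\mathbb P}((\log K)/m)=o_{\mathbb P}(v)$. The right side is therefore $v/4+o_{\mathbb P}(v)$, which proves the lower bound.

It follows that (V) requires $v=O(R)$, and Theorem 2(b) gives the converse. For $G=K^2$ we have $m=K(n+1)$, so
$$
\frac vR=\frac{K^{1/6}}{(n+1)^{1/6}\sqrt{\log K}}\to\infty.
$$

(b) Let $h$ be constant, so that the two cells are the treated and the untreated. Let the outcomes be $\pm1$ with equal probability. Each group independently selects one unit uniformly at random and tosses a fair coin. On heads only that unit is treated, and on tails everyone except that unit is treated. Both cells are always nonempty, $\underline\pi_n=1/2$ and $m=G\,16^G/2$. Assumption 3 and (2) hold.

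With probability $4^{-G}$, all coins show heads and all $G$ treated units have outcome $+1$. The statistic $T$ of the treated cell thus has an atom of mass at least $4^{-G}$ at $\sqrt G$. Because $\Phi$ is continuous, the supremum distance between the two cdfs is at least half this mass. $\square$

**Proof of Corollary 1.** Let $Q=\max_{i,g}|\varepsilon_{ig}|/\sqrt{N(\mathbf A_{ig})}$. Bounding the maximum by a sum gives, on $\mathcal E$,
$$\mathbb E[Q^6|\mathbf A]\le\sum_{\mathbf a}\frac{B^6}{N(\mathbf a)^2}\le\frac{4B^6K}{m^2}\to0,$$
so $Q\to_{\mathbb P}0$. By Theorem 2(b), $\min_{\mathbf a}\hat\sigma(\mathbf a)\ge\underline\sigma/2$ with probability tending to one. On that event, $T^*(\mathbf a)=\sum c_{ig}w_{ig}$ with $\sum c_{ig}^2=1$. Moreover $|c_{ig}|\le4Q/\underline\sigma$, since a residual is at most twice the largest error in its cell in absolute value. Lemma 3 gives
$$\max_{\mathbf a}\sup_x|\mathbb P^*[T^*(\mathbf a)\le x]-\Phi(x)|\le4C_0Q/\underline\sigma.$$
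The result follows from Theorem 2(c) and the triangle inequality. $\square$
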